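# THE STATISTICAL COST OF THE COMBINATION AXIOM

Claude

*Autonomous unpublished manuscript*

*Abstract*—A forecaster estimates the probability of success in a new case from $n$ independent past cases. The characteristics of a case have a positive Lipschitz density on a cube, and the probability is a smooth function of them. She obeys the point-prediction form of the combination axiom used by Gilboa, Lieberman, and Schmeidler (2006): when two databases are merged, her estimate lies between the two separate estimates. We determine how fast she can learn. Let $\Lambda(n)=\log n\cdot\log\log n\cdots$ be the product of the iterated logarithms of $n$ that exceed 1, and let $c_*=(1-\log 2)/2$. Her worst-case mean squared error, averaged over the new case, is at least $(c_*-o(1))/\Lambda(n)$ for infinitely many $n$. This holds in every dimension and for every finite order of smoothness, and no functional form is assumed for her rule. We construct a rule that obeys the axiom and has error at most $(c_*+o(1))/\Lambda(n)$. Finally, we show that for similarity-weighted averages the best rate is the same, but the best constant is $\pi^2/24$.

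## I. Introduction

### A. Motivation

Evidence often comes in separate collections, and we expect a conclusion that each of them supports to survive when they are pooled. Two examples illustrate this.

1. A surgeon consults the records of two hospitals. One suggests that her patient has a 60% chance of recovery, and the other suggests 70%. She would be surprised if the merged records suggested 40%.
2. A bank approves a loan when the estimated risk of default is below a threshold. An applicant who passes on the files of each branch expects to pass on the files of the whole bank.

This is the idea behind the combination axiom of Gilboa and Schmeidler (2003). Gilboa, Lieberman, and Schmeidler (2006; henceforth GLS) show that this axiom, with three others, characterizes prediction by a similarity-weighted average,

$$T_s(B,x)=\frac{\sum_{i\le n}s(X_i,x)Y_i}{\sum_{i\le n}s(X_i,x)}.\tag{1}$$

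Here $B=(X_i,Y_i)_{i\le n}$ is the database, $x$ is the new case, and the positive function $s$ is the same for all databases.

GLS suggest that such averages may learn an unknown smooth relationship between $X$ and $Y$ from a large sample. They also note that the averages miss trends, and they attribute this mainly to the combination axiom. We ask how far the performance of their rule can be improved, either by a better $s$ or by a different formula that keeps the axiom.

### B. The Results

Our data are independent, and the characteristics have a positive Lipschitz density on a cube. The loss is squared error averaged over the new case. For a binary outcome, take the worst case over functions with $b$ bounded derivatives, and multiply it by

$$\Lambda(n)=\log n\cdot\log\log n\cdot\log\log\log n\cdots.$$

Among all point predictors that satisfy combination, the smallest possible upper limit of this product is $(1-\log2)/2\approx0.153$. Among similarity-weighted averages it is $\pi^2/24\approx0.411$. Thus combination determines the rate, and the averaging formula costs a further factor of about 2.68.

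The lower bound for general predictors also has a version for each function separately. If a predictor satisfies combination and its worst-case error falls at least as fast as some negative power of $\log n$, then it obeys an explicit bound at *every* smooth function. A single predictor attains all of these bounds.

Section II describes earlier work. Section III presents the model and the lower bound, and section IV constructs the optimal predictor. Section V treats similarity-weighted averages, and section VI concludes. The proofs are in the appendix.

## II. Related Techniques

### A. Kernels with a Bandwidth

With $m$ characteristics and $b$ derivatives, the unrestricted optimal rate for squared error is $n^{-2b/(2b+m)}$ (Stone, 1982). Kernel methods reach polynomial rates by changing the bandwidth with the sample size. Equation (1) does not allow this.

### B. Kernels without a Bandwidth

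The closest statistical work concerns the Hilbert kernel, $s(x',x)=\|x'-x\|^{-m}$. Devroye, Györfi, and Krzyżak (1998) proved that it is consistent. Mitra and Sire (2021) showed, under regularity conditions, that its mean squared error at a point is asymptotic to the conditional variance divided by $\log n$. Barzilai, Kornowski, and Shamir (2025) showed that other exponents are inconsistent in general.

These results concern particular kernels. For error averaged over the new case, theorem 4 improves the order $1/\log n$ and identifies the optimum over all similarity functions. Theorem 1 applies to rules that need not be averages at all.

### C. Representation Theorems

Billot et al. (2005) impose combination on probability assessments and derive similarity-weighted frequencies. Their theorem requires at least three outcomes. With two outcomes that representation can fail, and our lower bound uses no representation.

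### D. Random Walks and Random Intervals

Several of our tools are classical. Part (a) of lemma 5 adapts the cyclic-shift argument behind the identities of Sparre Andersen and Spitzer (Feller, 1971, chapter XII). Part (b) uses the queueing recursion of Lindley (1952). The optimal predictor is built from the random intervals that Dempster (1966) introduced for binomial inference. We also use Assouad's device of bumps with random signs, Korovkin's test functions, and a Laplace transform formula for normalized sums (see Fuchs, Joffe, & Teugels, 2002).

## III. A Lower Bound for the Discrete Case

### A. The Model

Let $\Gamma=[0,1]^m$, and let $\mu$ be a probability on $\Gamma$ with a positive Lipschitz density $\rho$. The cases $(X_i,Y_i)$ are i.i.d., with $X_i\sim\mu$, $Y_i\in\{0,1\}$, and $P(Y_i=1\mid X_i)=f(X_i)$.

A *database* is a finite multiset of cases. We write $B_n$ for the first $n$ cases and $B+B'$ for the merger of two databases. A *predictor* is a Borel rule that assigns a number $T(B,x)\in[0,1]$ to each nonempty database $B$ and each $x\in\Gamma$. Its risk is

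$$R_n(T,f)=\int E\,[T(B_n,x)-f(x)]^2\,d\mu(x).$$

Fix an integer $b\ge1$. Let $\mathcal F$ consist of the $C^b$ functions $f:\Gamma\to[0,1]$ whose partial derivatives of orders $1,\dots,b$ are at most 1 in absolute value. Put $\bar R_n(T)=\sup_{f\in\mathcal F}R_n(T,f)$. We call $T$ *regular* if $\bar R_n(T)=O((\log n)^{-c})$ for some $c>0$.

### B. The Axiom and the Bound

We impose one axiom.

**C Combination:** For all $B,B'$, and $x$,

$$\min\{T(B,x),T(B',x)\}\le T(B+B',x)\le\max\{T(B,x),T(B',x)\}.$$

GLS state their axioms for rankings of the possible predictions, with $x$ fixed:

- A1 requires each ranking to be complete and transitive.
- A2 requires a weak preference shared by two databases to hold in their merger, strictly if it is strict in either.
- A3 requires sufficiently many copies of a database to impose its strict preference between two values, whatever other database is added.
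- A4 requires ranking by distance to the sample mean when all the $X_i$ coincide.

Their theorem 1 says that A1–A4 hold exactly when values are ranked by distance to an average of the form (1).

Suppose that rankings satisfy A1 and A2 and are *single-peaked*, that is, strictly increasing up to a best value and strictly decreasing after it. Then the peak satisfies C. Indeed, in both databases the larger of the two peaks is strictly preferred to every value above it. By A2, no such value is the peak of the merger. The same argument applies from below.

Define $\Lambda(z)=1$ for $1\le z\le e$ and $\Lambda(z)=\log z\cdot\Lambda(\log z)$ for $z>e$. Let

$$L(z)=\int_1^z\frac{dt}{t\Lambda(t)}.$$

Then $L(e^z)=L(z)+1$, so $L(z)$ essentially counts the logarithms needed to reduce $z$ to 1. Finally, with $0\log0=0$, let

$$\Psi(\theta)=2\theta(1-\theta)+\theta^2\log\theta+(1-\theta)^2\log(1-\theta).$$

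This function vanishes at 0 and 1 and is symmetric about $1/2$. Since $\Psi''(\theta)=2+2\log[\theta(1-\theta)]<0$, it is positive in between, and its maximum is $\Psi(1/2)=(1-\log2)/2$.

**Theorem 1.** In the binary model, let $T$ be a regular predictor that satisfies C. For every $C^b$ function $f:\Gamma\to[0,1]$,

$$\liminf_{N\to\infty}\frac1{L(N)}\sum_{n\le N}\frac{R_n(T,f)}n\ \ge\ \int\Psi(f)\,d\mu .\tag{2}$$

In particular, $\limsup_n\Lambda(n)R_n(T,f)\ge\int\Psi(f)\,d\mu$.

### C. Discussion

Informally, a rule that learns must eventually let the cases in a small neighborhood of $x$ overrule all the others. Under C, it cannot wait until that neighborhood is well populated. The first few cases to fall there must already be able to move the prediction, and they sometimes move it the wrong way.

Each change of neighborhood adds at least about $\Psi(f(x))$ to the sum in (2). Regularity forces a new change by the time the sample size has been roughly exponentiated. Hence there are about $L(N)$ changes, or more, by time $N$.

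## IV. An Optimal Predictor

### A. The Similarity Function

We make the changes as rare as possible, and we schedule them at different times for different $x$. For $t\in[0,1]$, let

$$\ell(z,t)=L(z)+(1+t)\log(1+L(z)).$$

For $k=0,1,\dots$, let $z_k=z_k(x^1)$ solve $\ell(z_k,x^1)=k$, where $x^1$ is the first coordinate of $x$. Define the nested neighborhoods

$$G_k(x)=\{x'\in\Gamma:\ z_k\|x'-x\|_\infty^m\le1\}.$$

Note that $z_0=1$ and $G_0(x)=\Gamma$. Put $w_0=1$ and $w_k=z_{k+1}^4w_{k-1}$. For $x'\in G_k(x)\setminus G_{k+1}(x)$, set

$$s^*(x',x)=w_k,\qquad U(x',x)=z_k\|x'-x\|_\infty^m .$$

Complete the definition by $s^*(x,x)=1$ and $U(x,x)=0$. Within a small interior neighborhood, $U_i=U(X_i,x)$ is nearly uniform on $[0,1]$.

### B. The Prediction

We treat a success as evidence that the probability is above $U_i$, and a failure as evidence that it is below $U_i$. Rank the values $\xi\in\mathbb R$ by the cost

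$$\sum_{i\le n}\Big\{\tfrac12(\xi-Y_i)^2+s^*(X_i,x)\big[Y_i(U_i-\xi)^++(1-Y_i)(\xi-U_i)^+\big]\Big\},\tag{3}$$

and let $T^*(B,x)\in[0,1]$ be the minimizer. The cost is additive over cases, so the rankings satisfy A1–A3. It is strictly convex, so they are single-peaked and $T^*$ satisfies C. The rule is deterministic and does not depend on $f$, $\rho$, or $b$.

**Theorem 2.** In the binary model,

$$R_n(T^*,f)\le\frac{\int\Psi(f)\,d\mu+o(1)}{\Lambda(n)},$$

uniformly over all $f:\Gamma\to[0,1]$ with a given Lipschitz constant.

Thus $T^*$ is regular, and theorem 1 is sharp at every $f$ to which it applies. The next statement needs no regularity assumption.

**Corollary 3.** In the binary model,

$$\min_{T\text{ satisfying C}}\ \limsup_{n\to\infty}\Lambda(n)\bar R_n(T)=\frac{1-\log2}{2}.$$

The minimum is the same over the peaks of single-peaked rankings that satisfy A1–A3.

## V. Similarity-Weighted Averages

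We now restore A4. Here we also allow the *additive model* $Y_i=f(X_i)+\varepsilon_i$, with real-valued predictions. Its errors are i.i.d. and independent of the $X_i$, with mean 0 and variance $\sigma^2\in(0,\infty)$. In the binary model, put $\sigma^2=1/4$.

**Theorem 4.** In either model,

$$\min_s\ \limsup_{n\to\infty}\Lambda(n)\bar R_n(T_s)=\frac{\pi^2\sigma^2}{6},$$

where $s$ ranges over all Borel functions $\Gamma\times\Gamma\to(0,\infty)$. The minimum is attained by $s^*$.

## VI. Concluding Remarks

GLS propose to estimate the similarity function from the data, and they recognize that an agent who does so while predicting may violate combination. Corollary 3 shows that some violation is unavoidable: every predictor with a polynomial worst-case rate fails C. This also applies to predictors of a real variable, over any class of distributions that includes our binary ones.

Our lower bounds concern averages over sample sizes, and hence infinitely many sample sizes. They do not exclude a much smaller risk along a sparse sequence. Our upper bounds rely on averaging over the new case. The function $s^*$ is unbounded and asymmetric, as the axioms permit, and it is meant to locate the limit of the theory rather than to be used in practice.

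The proof of theorem 1 uses a bound on the likelihood ratio of a single outcome. Gaussian errors have no such bound, and we leave open the optimal rate under C alone when the errors are known to be Gaussian.

## APPENDIX

### Proofs

We first record some properties of $\Lambda$ and $L$. The function $\Lambda$ is continuous and nondecreasing. Also, $\Lambda(z)/z$ is nonincreasing. This is immediate on $[1,e^e]$, and it extends by induction because

$$\frac{\Lambda(z)}z=\frac{\log^2z}{z}\cdot\frac{\Lambda(\log z)}{\log z}.$$

Hence $\Lambda(z)/\log^2z$ is nonincreasing for $z\ge e$. For large $n$ and fixed $a>0$, it follows that

$$\log n\le\Lambda(n)\le\log^2n,\qquad\Lambda(n)\le4\Lambda(\sqrt n),\qquad\Lambda(an)\sim\Lambda(n).\tag{A-1}$$

Since $L(e^z)=L(z)+1$, the function $L$ grows more slowly than every iterated logarithm. Its definition gives, for fixed $a>1$,

$$L(z^a)-L(z)=O\Big(\frac1{\log\log z}\Big),\qquad\sum_{n\le N}\frac1{n\Lambda(n)}=L(N)+O(1).\tag{A-2}$$

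Both lower bounds divide the sample sizes into stages. Given a regular predictor with exponent $c$, fix an integer $\kappa>(2b+6)/c$. For a large integer $q$, let

$$K=K(q)=\lceil\exp(q^{\kappa+1})\rceil,$$

and call $(\sqrt q,K^3]$ the *stage* of $q$. Choose $q_1$ large and put $q_{i+1}=K(q_i)^6$. The stages of the $q_i$ are disjoint. The numbers $y_i=q_i^{\kappa+2}$ satisfy $y_{i+1}\le e^{y_i}$, so $L(y_i)\le i+O(1)$. Therefore

$$[1,N]\text{ contains at least }L(N)-O(1)\text{ of these stages.}\tag{A-3}$$

Call a measurable labeling of databases by 0 and 1 *stable* if the merger of two databases with the same label has that label. A *block* is a random database. A finite sequence of blocks receives the label of its merger.

**Lemma 5.** Fix a stable labeling and an integer $K\geq 1$. For i.i.d. blocks with law $\pi$, let $e_k(\pi)$ be the probability that the sequence of the first $k$ blocks has label 1. Let $r$ be the probability that this happens for some $k\le K$.

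(a) $\sum_{k\le K^2}e_k(\pi)/k\ge\sum_{j\le K}r^j/j$.

(b) If another law satisfies $\alpha\pi\le\tilde\pi\le\beta\pi$, where $0<\alpha<1\le\beta$, then $e_k(\tilde\pi)\le\beta r/\alpha$ for all $k\le K$.

PROOF OF LEMMA 5: All prefixes and suffixes below are nonempty. Call a sequence of blocks *prime* if it has label 1 and all its proper prefixes have label 0. Call it *complete* if all its suffixes, including itself, have label 1.

By stability, primes and concatenations of primes are complete. Conversely, a complete sequence factors into primes by repeated removal of its shortest prefix with label 1. The factorization is unique, since no prime is a proper prefix of another. The lengths $\tau_1,\tau_2,\dots$ of the successive primes in an i.i.d. sequence form a possibly terminating renewal process, with $P(\tau_1\le K)=r$.

(a) Give a sequence of length $k$ the score $1/j$ if it is a concatenation of $j$ primes, and 0 otherwise. Suppose that one of its $k$ cyclic shifts is a concatenation of $j$ primes. Then its label is 1, and each of the $j$ shifts that cut between primes scores $1/j$. Every other shift ends in a proper prefix of a prime, so it is not complete and scores 0.

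Thus the total score of the shifts never exceeds the label. Taking expectations,

$$\frac{e_k(\pi)}k\ge\sum_j\frac1jP(\tau_1+\dots+\tau_j=k).$$

Sum over $k\le K^2$, and use $P(\tau_1+\dots+\tau_j\le K^2)\ge r^j$ for $j\le K$.

(b) We may assume that $r<\alpha/\beta$. Let $p_k$ be the probability under $\pi$ that all prefixes of length at most $k$ have label 1. By reversal, $p_k$ is the probability that $k$ blocks form a complete sequence. Hence

$$\sum_{k\le K}p_k=\sum_{j\ge1}P(\tau_1+\dots+\tau_j\le K)\le\frac r{1-r}.$$

Write $\tilde\pi=\alpha\pi+(1-\alpha)\pi'$, so that $(1-\alpha)\pi'\le(\beta-\alpha)\pi$. We generate one block at each date. Independently across dates, one of two things happens.

- With probability $1-\alpha$, a block with law $\pi'$ *arrives*. It comes with its own independent reserve of i.i.d. $\pi$-blocks. Its *demand* $d$ is the least number of initial reserve blocks, possibly zero, whose merger with it has label 0. We cap $d$ at $K$.
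- With probability $\alpha$, we *serve* the oldest arrival with unmet demand by taking the next block from its reserve. If there is no unmet demand, we take the next block from an independent general reserve of i.i.d. $\pi$-blocks.

Whether a demand has been met is determined by the blocks already taken. Each block taken from a reserve therefore has law $\pi$ given the past, and the generated sequence is i.i.d. with law $\tilde\pi$.

For $1\le i\le K$ we have $(1-\alpha)P(d\ge i)\le(\beta-\alpha)p_i$. Thus $(1-\alpha)Ed\le(\beta-\alpha)r/(1-r)$.

Let $Q_k$ be the total unmet demand after date $k$. Then $Q_0=0$ and $Q_k=(Q_{k-1}+D_k)^+$, where the $D_k$ are i.i.d., equal to $d$ at an arrival and to $-1$ otherwise. So $Q_k$ has the law of $\max_{0\le i\le k}(D_1+\dots+D_i)$, and $EQ_k$ is nondecreasing. It follows that

$$0\le EQ_{k+1}-EQ_k=(1-\alpha)Ed-\alpha P(Q_k>0).$$

Suppose that $k\le K$ and $Q_k=0$. Then every demand so far has been met, and so was less than $K$. The first $k$ blocks split into groups with label 0 and a possibly empty initial part of the general reserve. That reserve is independent of $Q_k$, and with probability $1-r$ all its first $K$ prefixes have label 0. By stability,

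$$1-e_k(\tilde\pi)\ge(1-r)\Big[1-\frac{(\beta-\alpha)r}{\alpha(1-r)}\Big]=1-\frac{\beta r}\alpha.\qquad\blacksquare$$

PROOF OF THEOREM 1: For $0<\xi<\theta<1$, put

$$\gamma(\xi,\theta)=\frac{\xi(1-\theta)}{\theta(1-\xi)}.$$

Substituting $t=\theta-\xi$ and integrating by parts gives

$$\int_0^\theta2(\theta-\xi)\log\frac1{1-\gamma(\xi,\theta)}\,d\xi=\int_0^\theta\frac{(1-\theta)t}{1-\theta+t}\,dt=\theta(1-\theta)+(1-\theta)^2\log(1-\theta).\tag{A-4}$$

This expression and its image under $\theta\mapsto1-\theta$ add up to $\Psi(\theta)$.

Fix $\xi\in(0,1)$, and let

$$H_q(x)=\sum_{\sqrt q<n\le K^3}\frac1nP_f\big(T(B_n,x)\le\xi\big).$$

We shall prove that, as $q\to\infty$,

$$\Big[\log\frac1{1-\gamma(\xi,f(x))}-H_q(x)\Big]^+\to0\quad\text{in }\mu\text{-measure on }\{\xi<f<1\}.\tag{A-5}$$

This suffices. We have $[(\theta-T)^+]^2=\int_0^\theta2(\theta-\xi)1\{T\le\xi\}\,d\xi$. So (A-4), (A-5), and Fatou's lemma, first in $x$ and then in $\xi$, bound the contribution of underestimates. Exchanging successes with failures, and $T$ with $1-T$, bounds that of overestimates. Together they give

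$$\liminf_{q\to\infty}\sum_{\sqrt q<n\le K^3}\frac{R_n(T,f)}n\ge\int\Psi(f)\,d\mu .$$

Now (2) follows from (A-3), and the last assertion of the theorem follows from (A-2).

*Step 1: Poisson samples.* Set $T(\emptyset,x)=1/2$, which preserves C. For given $x$, give $B$ the label 1 if $T(B,x)\le\xi$, and 0 otherwise. By C, this labeling is stable.

Let $u_t(g)$ be the probability of label 1 when the regression function is $g$ and the sample size is Poisson with mean $t$. We suppress its dependence on $x$. Merging two independent Poisson samples shows that

$$u_{t+t'}\Big(\frac{tg+t'g'}{t+t'}\Big)\le u_t(g)+u_{t'}(g'),\tag{A-6}$$

and the same inequality holds for $1-u$. By regularity and Chebyshev's inequality, the risk with a Poisson sample is $O((\log t)^{-c})$, uniformly over $\mathcal F$.

*Step 2: A small cube can overrule the other cases.* Fix $\xi'\in(0,\xi)$ and $\epsilon>0$. Choose a smooth function $\phi$ with values in $[0,1]$ and compact support in $(0,1)^m$, equal to 1 on a set of volume at least $1-\epsilon$.

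Divide $\Gamma$ into $q^m$ equal cubes $C_j$, and let $\phi_j$ be the rescaled copy of $\phi$ in $C_j$. The set $\Gamma_q=\{\sum_j\phi_j=1\}$ has $\mu$-measure at least $1-\epsilon\max\rho$. For $x\in\Gamma_q$, let $j=j(x)$ be the index of its cube.

Let $h=q^{-b-1}$, and let $\omega$ be a vector of independent fair signs. Define

$$F_j=f+\phi_j(\xi'-f),\qquad F_\omega=f+\sum_i\omega_i\phi_i(\xi'-f),$$

$$g_j^\pm=\xi\pm h(F_j-\xi),\qquad g_\omega^\pm=\xi\pm h(F_\omega-\xi).$$

The function $F_j$ takes values in $[0,1]$. For large $q$, all the $g_j^\pm$ and $g_\omega^\pm$ belong to $\mathcal F$.

Let $x\in\Gamma_q$ and condition on $\omega_j=1$. Then $g_\omega^\pm(x)=\xi\mp h(\xi-\xi')$. Hence label 0 under $g_\omega^+$, or label 1 under $g_\omega^-$, entails a squared error of at least $h^2(\xi-\xi')^2$.

Let $\omega'$ be $\omega$ with every sign except the $j$th reversed. It has the same conditional law as $\omega$, and $g_j^\pm=(g_\omega^\pm+g_{\omega'}^\pm)/2$. By (A-6),

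$$1-u_t(g_j^+)\le2E\big[1-u_{t/2}(g_\omega^+)\mid\omega_j=1\big]\le\frac{4E\,[T-g_\omega^+(x)]^2}{h^2(\xi-\xi')^2}.$$

The last expectation is over unconditioned $\omega$ and a Poisson sample of mean $t/2$ from $g_\omega^+$. The analogous bound holds for $u_t(g_j^-)$. Integrating over $x$, we obtain, uniformly in $t\ge t_0=\exp(q^\kappa)$,

$$\int_{\Gamma_q}\big[1-u_t(g_j^+)+u_t(g_j^-)\big]d\mu=O(q^{2b+2-\kappa c})=o(1).$$

With $\lambda=(1-h)/(2h)\ge1$, we have $\lambda g_j^-+F_j=(\lambda+1)g_j^+$. So (A-6) gives $u_t(F_j)\ge u_{(\lambda+1)t}(g_j^+)-u_{\lambda t}(g_j^-)$, and therefore

$$\sup_{t\ge t_0}\int_{\Gamma_q}[1-u_t(F_j)]\,d\mu\to0.\tag{A-7}$$

*Step 3: Blocks.* Let $x\in\Gamma_q$ satisfy $\xi<f(x)<1$. Cut an infinite sample after every case that falls in $C_j$. This produces i.i.d. blocks, with law $\pi$ under $f$ and $\tilde\pi$ under $F_j$.

The likelihood ratio of a block involves only its last case. For $q$ large, depending on $x$, we have $\xi'\le F_j\le f\le\bar f<1$ on $C_j$, where $\bar f=\sup_{C_j}f$. Thus $\alpha\pi\le\tilde\pi\le\beta\pi$, with

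$$\alpha=\frac{\xi'}{\bar f},\qquad\beta=\frac{1-\xi'}{1-\bar f},\qquad\frac\alpha\beta\to\gamma(\xi',f(x)).$$

Let $J$ be the number of cases of a database that lie in $C_j$, and let $v=\mu(C_j)\asymp q^{-m}$. The $k$th block ends at case $n$ exactly when $J(B_n)=k$ and $X_n\in C_j$. Given the multiset $B_n$, with $J(B_n)=k$, the latter event has probability $k/n$. Hence, under either regression function,

$$\frac{e_k}k=\sum_n\frac1nP\big(T(B_n,x)\le\xi,\ J(B_n)=k\big)=\int_0^\infty P_t(T\le\xi,\ J=k)\frac{dt}t.\tag{A-8}$$

Here $P_t$ refers to a Poisson sample of mean $t$, and we used $\int_0^\infty e^{-t}t^{n-1}dt/n!=1/n$.

Apply (A-8) under $F_j$. Since $P_t(J=0)=e^{-vt}$ and $P_t(J>K)\le vt/K$, lemma 5(b) gives, for large $q$,

$$\int_{t_0}^Ku_t(F_j)\frac{dt}t\le\sum_{k\le K}\frac{e_k(\tilde\pi)}k+2\le(1+\log K)\frac{\beta r}\alpha+2 .$$

Divide by $\log K$, and use (A-7) and $\log t_0=o(\log K)$. It follows that $[\gamma(\xi',f(x))-r]^+1_{\Gamma_q}\to0$ in measure on $\{\xi<f<1\}$.

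Next apply (A-8) under $f$, and sum over $k\le K^2$. The terms with $n\le\sqrt q$ contribute at most $v\sqrt q=o(1)$. For $n>K^3$, Chebyshev's inequality gives $P(J(B_n)\le K^2)\le4/(nv)$, so these terms contribute at most $4/(vK^3)=o(1)$. By lemma 5(a),

$$H_q(x)\ge\sum_{i\le K}\frac{r^i}i-o(1).$$

This proves (A-5) with $\gamma(\xi',f)$ in place of $\gamma(\xi,f)$, apart from sets of measure at most $\epsilon\max\rho$. Since $H_q$ depends on neither $\epsilon$ nor $\xi'$, we may let $\epsilon\downarrow0$ and $\xi'\uparrow\xi$. $\blacksquare$

For the upper bounds, let $k=k(n,x)$ be the least index with $z_k>\sqrt n$. Let $M$ be the number of cases of $B_n$ in $G_k(x)$. Put $\epsilon_n=(\log n)^{-3}$, which is $o(1/\Lambda(n))$ by (A-1). The letter $A$ denotes constants that do not depend on $n$ or $x$.

**Lemma 6.** (a) For large $n$ and all $x$,

$$z_{k-1}\ge\epsilon_n^{-m},\qquad z_k\ge z_{k-1}^2,\qquad z_{k+1}>n^2 .$$

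(b) Let $d_0=0$, and let $d_i:\Gamma\to[0,A/i]$ be continuous for $i\ge1$. Then

$$\Lambda(n)\int E\,d_M(x)\,d\mu(x)\to\sum_{i\ge1}\frac1i\int d_i\,d\mu .$$

The convergence is uniform over families of such sequences that have a common $A$ and are equicontinuous for each $i$.

PROOF OF LEMMA 6: (a) Write $t=x^1$, so that $k>\ell(\sqrt n,t)$. We have

$$\frac{\partial\ell}{\partial\log z}=\frac1{\Lambda(z)}\Big(1+\frac{1+t}{1+L(z)}\Big)\le\frac3{\Lambda(z)}.\tag{A-9}$$

By (A-2), $\ell(z^4,t)-\ell(z,t)<1$ for large $z$. Taking $z=\sqrt n$ proves the third inequality. Taking $z=z_{k-1}$ shows that the second follows from the first.

For the first, (A-2) gives

$$L(\epsilon_n^{-m})=L(\tfrac12\log n)+O\Big(\frac1{\log\log\log n}\Big)=L(\sqrt n)-1+O\Big(\frac1{\log\log\log n}\Big).$$

Hence, when $z$ falls from $\sqrt n$ to $\epsilon_n^{-m}$, the second term of $\ell$ falls by at least $1/(2+2L(n))$. This exceeds the error term for large $n$. Thus $\ell(\epsilon_n^{-m},t)\le\ell(\sqrt n,t)-1<k-1$.

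(b) Put $u=\log(n/z_k)<\frac12\log n$. The variable $M$ is binomial with mean of order $e^u$. Therefore

$$E[1/M;\,M\ge1]\le\min\{EM,2/EM\}\le Ae^{-|u|}.$$

Points with $u\le-\frac12\log n$ contribute $O(n^{-1/2})$ to the integral and may be ignored.

For the other points, fix all coordinates except $t=x^1$, and change variable from $t$ to $u$, separately for each value of $k$. Given $|u|<\frac12\log n$, let $z=ne^{-u}$ and $D=\log(1+L(z))$. By (a), the values of $t$ that correspond to $u$ are exactly those for which $\ell(z,t)$ is an integer. They form a grid in $[0,1]$ with mesh $1/D$. By (A-9), $|dt/du|=(1+o(1))/(D\Lambda(z))$ uniformly. The integral in $t$, multiplied by $\Lambda(n)$, becomes

$$(1+o(1))\int_{|u|<\frac12\log n}\frac{\Lambda(n)}{\Lambda(z)}\ \frac1D\sum_{t\in\text{grid}}\rho(x)\,E\,d_M(x)\ du .$$

By (A-1), the integrand is at most $Ae^{-|u|}$. For fixed $u$, we have $\Lambda(n)/\Lambda(z)\to1$ and $D\to\infty$. Also, $M$ converges in total variation to a Poisson variable with mean $2^m\rho(x)e^u$, uniformly on compact subsets of the interior of $\Gamma$. So the grid sums converge as Riemann sums, uniformly over the families in the statement.

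Finally, for $i\ge1$, the probability that this Poisson variable equals $i$ has integral $1/i$ over $u\in\mathbb R$. Dominated convergence, in $u$ and in the remaining coordinates, completes the proof. $\blacksquare$

PROOF OF THEOREM 2: Points within $\epsilon_n$ of the boundary contribute $O(\epsilon_n)$ to the risk. Fix any other $x$, and put $\theta=f(x)$.

Let $M'$ be the number of cases in $G_{k-1}\setminus G_k$. By lemma 6(a), $G_{k-1}$ has radius at most $\epsilon_n$, and $EM'\ge\sqrt n/A$. Call the sample *good* if $M'\ge1$ and no case lies in $G_{k+1}$. This fails with probability $O(1/n)$. Note also that $w_k/w_{k-1}$ and $w_{k-1}/w_{k-2}$ exceed $n^2$.

Given $i$ pairs $(U,Y)$ with $S$ successes, define their *interval* to be $[U_{(S)},U_{(S+1)}]$. Here the $U_{(j)}$ are the order statistics, with $U_{(0)}=0$ and $U_{(i+1)}=1$. Let $I'$ be the interval of the cases in $G_{k-1}\setminus G_k$. Let $I$ be that of the cases in $G_k$, computed with $U=z_k\|X-x\|_\infty^m$.

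In a good sample, the piecewise linear terms of (3) that come from $G_k$ have right derivative $w_k(\#\{U\le\xi\}-S)$, where the counts refer to $G_k$. This vanishes inside $I$ and has absolute value at least $w_k$ on $[0,1]\setminus I$. The sum of all the other terms has slope at most $2nw_{k-1}<w_k$ in absolute value on $[0,1]$.

Hence $T^*$ is the projection onto $I$ of the minimizer $T'$ of those other terms. The same comparison at the preceding level shows that $T'\in I'$. Since projection does not increase distances,

$$|T^*-\theta|\le\operatorname{dist}(\theta,I)+\sup_{\xi\in I'}|\xi-\theta|.\tag{A-10}$$

In either region, given that it contains $i\ge1$ cases, the pairs $(U,Y)$ are i.i.d. Their law is within $A\epsilon_n$ in total variation of the *ideal law*, under which $U$ is uniform and $Y$ is an independent Bernoulli($\theta$) variable. This follows from the Lipschitz continuity of $f$ and $\rho$, and from $z_{k-1}/z_k\le\epsilon_n$.

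On the interval, the empirical distribution function $\hat F$ of the $U$'s is almost surely within $1/i$ of $S/i$. Every point $\xi$ of the interval therefore satisfies

$$|\xi-\theta|\le\sup_{0\le y\le1}|\hat F(y)-y|+|S/i-\theta|+1/i .$$

By the inequality of Dvoretzky, Kiefer, and Wolfowitz (1956), the uniform distance between $\hat F$ and its expectation has second moment at most $A/i$. So the right side has second moment at most $A(1/i+\epsilon_n^2)$. In particular, the last term of (A-10) has second moment $O(\epsilon_n^2)$.

Let $\Delta_i(\theta)$ be the mean squared distance from $\theta$ to the interval of $i$ ideal pairs. It is continuous in $\theta$ and at most $A/i$. Combining the moment bound with the total variation bound, we get

$$E[\operatorname{dist}(\theta,I)^2\mid M=i]\le\Delta_i(\theta)+A\min\{i\epsilon_n,1/i\}+A\epsilon_n^2 .$$

The distance is zero when $M=0$.

Apply lemma 6(b) to $d_i=\Delta_i\circ f+A\min\{i\epsilon,1/i\}$, and then let $\epsilon\downarrow0$. By (A-10) and Minkowski's inequality,

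$$\Lambda(n)R_n(T^*,f)\le\int\sum_{i\ge1}\frac{\Delta_i(f)}i\,d\mu+o(1),$$

uniformly over functions with a given Lipschitz constant.

It remains to evaluate the series. It vanishes if $\theta$ is 0 or 1. For $0<\xi<\theta<1$, the upper endpoint of the ideal interval is at most $\xi$ exactly when

$$W_i=\sum_{j\le i}\big(1\{U_j\le\xi\}-Y_j\big)>0 .$$

This random walk steps up by 1 with probability $\xi(1-\theta)$, steps down by 1 with probability $\theta(1-\xi)$, and otherwise stays put. The probability that it ever becomes positive is thus $\gamma(\xi,\theta)$.

For any random walk, $\sum_iP(W_i>0)/i=-\log P(W_i\le0\text{ for all }i)$ (Feller, 1971, section XII.7). So intervals lying below $\theta$ contribute exactly (A-4) to $\sum_i\Delta_i(\theta)/i$. Intervals lying above $\theta$ contribute the same expression with $1-\theta$ in place of $\theta$. The total is $\Psi(\theta)$. $\blacksquare$

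PROOF OF COROLLARY 3: If the upper limit is finite, then $T$ is regular by (A-1), and theorem 1 applies with $f\equiv1/2$. Conversely, $T^*$ attains the bound, by theorem 2 and the inequality $\Psi\le\Psi(1/2)$. $\blacksquare$

PROOF OF THEOREM 4: Let $W_1,\dots,W_n$ now denote the normalized weights in (1).

*Upper bound.* Given the $X_i$, the variance of $T_{s^*}$ is at most $\sigma^2\max_iW_i$, and its mean squared error is at most $\sigma^2+1$. As in the proof of theorem 2, we may therefore restrict attention to good samples and to $x$ away from the boundary.

Then $\max_iW_i\le1/M$ if $M\ge1$, and $\max_iW_i\le1/M'$ otherwise. The cases outside $G_{k-1}$ have total weight at most $1/n$, so the conditional bias is $O(\epsilon_n)$. Thus

$$\bar R_n(T_{s^*})\le\sigma^2\int E[1/M;\,M\ge1]\,d\mu+O(\epsilon_n).$$

Lemma 6(b), with $d_i=1/i$, gives the constant $\sigma^2\sum_ii^{-2}=\pi^2\sigma^2/6$.

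*Lower bound.* We may assume that the upper limit is finite, so that $T_s$ is regular. For fixed $x$, put $h(x')=(x'^1-x^1)^2$ and

$$V_n=E\sum_iW_i^2,\qquad\beta_n=E\sum_iW_ih(X_i).$$

Taking $f\equiv1/2$ shows that $\bar R_n\ge\sigma^2\int V_n\,d\mu$. The functions $f_1(x)=x^1$ and $f_2(x)=(x^1)^2/2$ belong to $\mathcal F$, and $h=2[f_2-f_2(x)]-2x^1[f_1-f_1(x)]$. Hence $\int\beta_n\,d\mu\le4\bar R_n^{1/2}$. By the choice of $\kappa$,

$$\mu\{x:\beta_K>q^{-3}\}\to0\quad\text{as }q\to\infty.\tag{A-11}$$

Let $Z=s(X_1,x)$ and $\Phi(\lambda)=E(1-e^{-\lambda Z})$. The map $p=\Phi(\lambda)$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Define

$$a(p)=\lambda\Phi'(\lambda),\qquad v(p)=-\frac{\lambda\Phi''(\lambda)}{\Phi'(\lambda)},\qquad\chi(p)=\frac{E[h(X_1)Ze^{-\lambda Z}]}{\Phi'(\lambda)}.$$

Apply $y^{-1}=\int_0^\infty e^{-\lambda y}d\lambda$ and $y^{-2}=\int_0^\infty\lambda e^{-\lambda y}d\lambda$ to the denominator of (1). This gives

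$$V_n=\int_0^1v(p)\,n(1-p)^{n-1}dp,\qquad\beta_n=\int_0^1\chi(p)\,n(1-p)^{n-1}dp.\tag{A-12}$$

Put $\bar v(p)=1-a(p)/p\in[0,1]$. Then $(p\bar v)'=v\ge0$. So the integrals of $v/p$ and $\bar v/p$ over any interval bounded away from 0 differ by at most 1. By (A-12),

$$\sum_{n\le N}\frac{V_n}n\ge(1-e^{-\sqrt N})\Big(\int_{N^{-1/2}}^1\bar v\,\frac{dp}p-1\Big).$$

Note that $L(\sqrt N)\ge L(N)-1$. In view of (A-2), (A-3), and (A-11), it suffices to prove the following. For each $\epsilon>0$, all large $q$, and every $x$ with $\beta_K\le q^{-3}$,

$$\int_{K^{-3}}^{q^{-1/2}}\bar v\,\frac{dp}p\ge\frac{\pi^2}6-\epsilon.\tag{A-13}$$

First suppose that $a(p_0)\le\eta p_0$ for some $p_0\in[1/(4K),1/q]$, where $\eta>0$ will be chosen shortly. Since $p\bar v$ is nondecreasing,

$$t\,\bar v(tp_0)\ge1-\eta\qquad(1\le t<1/p_0).$$

For $t<1$, use the concave function $g(y)=-(1-y)\log(1-y)$, which satisfies $y(1-y)\le g(y)\le y$. Let $y_0$ and $y_t$ be the random variables $1-e^{-\lambda Z}$ that correspond to $p_0$ and $tp_0$. Then $y_t\le y_0$, and

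$$E[(1-y_0)y_t]\le Eg(y_0)=a(p_0)\le\eta p_0 .$$

Jensen's inequality, under the probability with density $y_0/p_0$, gives

$$a(tp_0)=Eg(y_t)\le E[y_0g(y_t)]+\eta p_0\le p_0[g(t')+\eta],$$

where $t'=E[y_0y_t]/p_0\in[t-\eta,t]$. Since $g$ is uniformly continuous on $[0,1]$, we obtain $t\,\bar v(tp_0)\ge t-g(t)-o(1)$ as $\eta\to0$, with an error that depends only on $\eta$. Now

$$\int_0^1\frac{t-g(t)}{t^2}dt+\int_1^\infty\frac{dt}{t^2}=\sum_{j\ge2}\frac1{j(j-1)^2}+1=\frac{\pi^2}6 .$$

We can therefore choose $\delta>0$ and then $\eta>0$, depending only on $\epsilon$, so that $\int_{\delta p_0}^{p_0/\delta}\bar v\,dp/p\ge\pi^2/6-\epsilon$. For large $q$, this range lies within that of (A-13), so (A-13) holds.

Otherwise $a(p)>\eta p$ throughout $[1/(4K),1/q]$. Suppose that (A-13) fails. Then the integral of $v/p$ over this interval is less than 3. The numerator of $\chi$ increases as $p$ decreases, and $d\log\Phi'/dp=-v/a$. Hence $\chi(p)\ge e^{-3/\eta}\chi(1/q)$ on the interval.

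The number $\chi(1/q)$ is the mean of $h$ under a probability whose density with respect to $\mu$ is $\lambda Ze^{-\lambda Z}/a(1/q)\le q/\eta$. This probability gives mass at least $1/2$ to the set where $|x'^1-x^1|\ge\eta/(4q\max\rho)$. Thus $\chi\ge c_1q^{-2}$ on $[1/(4K),1/q]$, where $c_1>0$ depends only on $\eta$ and $\rho$.

For large $q$, the density $K(1-p)^{K-1}$ gives this interval mass at least $1/2$. By (A-12), $\beta_K\ge c_1q^{-2}/2>q^{-3}$, a contradiction. $\blacksquare$
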